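# Validity under Adaptive Covariate Acquisition: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Husar and Volfovsky (2026) says that a batched trial may choose its covariates from earlier batches and still report an unbiased difference in means and an asymptotically valid pooled interval. We prove the unbiasedness statement in two lines. The coverage statement is false as printed: all of its conditions can hold while the limiting coverage is arbitrarily close to zero. We prove its full conclusion under two further conditions on which the original argument tacitly relies, and show that neither can simply be dropped. The proof is one identity and one telescoping sum, and it cites no central limit theorem. We also give a short proof of the accompanying Bayes risk bound, with an explicit constant.

## 1 Introduction

An experimenter who pays for each covariate would like early batches to decide what is measured in later ones. Husar and Volfovsky (2026), henceforth HV, propose such a design, called DARTS. Their main result, which they call decoupling, says that this adaptivity is harmless for inference.

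Within one batch this is right, because the covariates are chosen before treatment is assigned. Across batches there is a difficulty. Choosing covariates sets a batch's precision, and therefore its weight in the pooled estimate. An experimenter who stops measuring a good covariate nearly freezes that estimate, much as if the trial had been stopped. Once this possibility is controlled, a short proof is available.

The relevant earlier work falls into three groups.

**Randomization and martingale limit theory.** The symmetry argument for unbiasedness is due to Morgan and Rubin (2012). The only earlier argument we know for the coverage statement is HV's, which cites the martingale central limit theorem of Hall and Heyde (1980). We work directly with a truncated, compensated exponential. That device is classical (Brown, 1971; Billingsley, 1995, Theorem 35.12), and we claim no novelty for it.

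**Inference after adaptive experiments.** Hadad et al. (2021), Zhang et al. (2020), and Kemper and Rostam-Afschar (2025) show that adaptive treatment allocation can destroy asymptotic normality, and they restore it by reweighting. Li and Zhao (2026) impose variance-convergence and Lindeberg conditions analogous to ours. Our main counterexample adapts repeated significance testing (Robbins, 1952; Armitage et al., 1969) to a trial with fixed horizon and fixed treatment probabilities.

**Bayesian analysis of Thompson sampling.** We use the posterior-matching identity of Russo and Van Roy (2014) and the sub-Gaussianity of Beta laws (Marchal and Arbel, 2017), of which we reprove the form we need. Huang et al. (2026) combine a maximal inequality with a pull count in the same way for Gaussian samples.

**Contributions.** Theorems 1–3 carry the same numbers as in HV.

**First**, we give a short, self-contained proof of the decoupling result, with the unbiasedness statement unchanged (Theorem 1) and the coverage statement corrected (Theorem 2). **Second**, we show that a correction is unavoidable (Proposition 1). **Third**, we prove HV's Bayes risk bound without confidence bounds or failure events (Theorem 3).

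## 2 Sequential Randomized Trial

**The trial.** There are $T$ batches of $n$ units, and exactly half of each batch is treated. Unit $i$ of batch $t$ has assignment $Z_i(t)$ and integrable potential outcomes $Y_i(0,t),Y_i(1,t)$. We observe $Y_i(Z_i(t),t)$. The units of batch $t$ are i.i.d. from the population and independent of the history $\mathcal F_{t-1}$. The estimand is $\tau=\mathbb E[Y_i(1,t)-Y_i(0,t)]$.

**Covariates and assignment.** An $\mathcal F_{t-1}$-measurable rule selects a set $S_t$ of covariates, whose measured values form $\mathbf X(t)$. Write
$$\mathcal G_t=\mathcal F_{t-1}\vee\sigma(\mathbf X(t)),\qquad \mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t].$$
The assignment is randomized, so given $\mathcal G_t$ it is independent of the batch's potential outcomes. It is *mirror symmetric* if $Z(t)$ and $\mathbf 1-Z(t)$ have the same law given $\mathcal G_t$. HV obtain this symmetry by taking the best balanced of $\mathcal K$ random allocations and swapping its arms with probability $1/2$.

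**Pooling the batches.** Batch $t$ yields an estimate $\hat\tau_t$ and a variance estimate $\hat v_t>0$. In DARTS these are the regression estimator of Lin (2013) and its HC2 variance. Put
$$w_t=\hat v_t^{-1},\qquad W=\sum_{t\le T}w_t,\qquad \hat\mu_T=W^{-1}\sum_{t\le T}w_t\hat\tau_t,\qquad \hat\sigma_T=W^{-1/2}.$$
Limits are taken along a sequence of trials with $T\to\infty$. Everything, including $n$, may depend on $T$.

**Theorem 1 (Batch-level unbiasedness).** *Under mirror symmetry, the difference in means satisfies $\mathbb E[\hat\tau_t^{\rm DiM}\mid\mathcal F_{t-1}]=\tau$ for every selection rule.*

The proof is in Appendix A.1.

Appendix A.2 states HV's conditions A1–A7 and two more. Condition (S) says that the total precision $W$ is asymptotically nonrandom. Condition (L) is the conditional Lindeberg condition.

**Theorem 2 (Validity of the pooled interval).** *Assume A1, A2, A4, A6, (S) and (L). Let $\ell\in(0,1]$ be the limit in A4, and let $c=\ell^{-1/2}\ge1$. Then*
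$$\frac{\hat\mu_T-\tau}{\hat\sigma_T}\xrightarrow{d}\mathcal N(0,c^{-2}),\qquad 
P\big(|\hat\mu_T-\tau|\le z_{\alpha/2}\hat\sigma_T\big)\to 2\Phi(cz_{\alpha/2})-1\ge1-\alpha .$$
*Condition (L) may be replaced by A3 together with A7′, the standardized form of A7.*

The proof is in Appendix A.3. HV pass through two intermediate normalizations and a variance comparison based on A5, and leave the normal limit to a cited theorem. Here one normalization suffices, A5 is not used, and the normal limit is proved directly.

**Why the hypotheses must change.** The two added conditions correspond to two gaps in HV's argument. In the notation of Appendix A.2:

1. HV apply the martingale central limit theorem after dividing by $s$. But $s$ depends on later covariate choices, so the normalized summands need not be martingale differences. Condition (S) repairs this.
2. HV deduce the Lindeberg condition from the claim $\sum_t\bar w_t^{2+\delta}/s^{2+\delta}\to0$. In their regime $\bar w_t\asymp n$, $\sigma_t^2\asymp n^{-1}$, $T=o(n)$, this ratio has order $n^{1+\delta/2}T^{-\delta/2}$ and diverges. Standardizing A7 repairs this.

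No other argument can close these gaps.

**Proposition 1 (The printed conditions do not suffice).**

*(a) Let $\alpha,\gamma\in(0,1)$. There are a fixed bounded population with one covariate, a selection rule, and a sequence of trials with $T=o(n)$, analyzed by Lin adjustment with HC2 variances, such that A1–A7 and A7′ hold and*
$$\lim P\big(|\hat\mu_T-\tau|\le z_{\alpha/2}\hat\sigma_T\big)<\gamma .$$

*(b) There is a sequence of trials, with exact variances used as $\hat v_t$, such that A1–A7 and (S) hold and the 95% interval eventually has coverage below $0.81$.*

The proof is in Appendix A.4. Theorems 1 and 2 do not depend on it.

## 3 Variable selection by Thompson sampling

HV model the $p$ candidate covariates as arms with Bernoulli rewards. The means $\theta_j^*$ have independent Beta priors, which are updated by conjugacy. Each round uses at most $K$ arms, each pull costs at least $c_{\min}>0$, and the budget is $B$. The total number of pulls is therefore at most
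$$Q=\min(KT,\,B/c_{\min}).$$

Given the bandit history $\mathcal H_{t-1}$, the idealized policy draws $\tilde\theta(t)$ from the posterior, independently of $\theta^*$. It plays $S_t=A_t(\tilde\theta(t))$, where the selection map $A_t$ is determined by $\mathcal H_{t-1}$. As in HV, the benchmark applies that map to the true means, so $S_t^*=A_t(\theta^*)$.

**Theorem 3 (Bayes risk).** *For any Beta priors and any such selection maps,*
$$\mathbb E\sum_{t=1}^T\Big(\sum_{j\in S_t^*}\theta_j^*-\sum_{j\in S_t}\theta_j^*\Big)\le 2\sqrt{pQ\log(pT+1)} .$$

The proof is in Appendix A.5.

## 4 Limitations and discussion

### 4.1 Limitations

Theorem 2 has the full conclusion of HV's theorem but not its printed hypotheses, which Proposition 1 shows to be insufficient. Like HV, we work under high-level conditions, and we do not verify them for the LASSO-driven sampler in DARTS.

Proposition 1(a) refutes the theorem for general past-measurable selection rules, which is the setting in which it is stated. It does not show that DARTS itself undercovers. Proposition 1(b) uses exact variances, so it leaves open whether special properties of HC2 could replace (L).

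### 4.2 Discussion and future work

Condition (S) does not require the selected sets to converge. It holds whenever $W/(nT)$ tends in probability to a positive constant. Under A1 it also holds whenever the oracle weights are nonrandom. Proving it for the DARTS sampler is the natural next step. For rules that violate it, the batchwise studentization of Zhang et al. (2020) and Kemper and Rostam-Afschar (2025) is a candidate replacement for inverse-variance pooling.

## A Technical appendices

### A.1 Proof of Theorem 1

Given $\mathcal G_t$ and the batch's potential outcomes, each $Z_i(t)$ has mean $1/2$ by mirror symmetry. Hence
$$\hat\tau_t^{\rm DiM}=\frac2n\sum_i\big\{Z_i(t)Y_i(1,t)-(1-Z_i(t))Y_i(0,t)\big\}$$
has conditional mean $n^{-1}\sum_i\{Y_i(1,t)-Y_i(0,t)\}$, whose mean given $\mathcal F_{t-1}$ is $\tau$. ∎

### A.2 Regularity conditions for Theorem 2

Let $e_t=\hat\tau_t-\tau$ and $\sigma_t^2=\operatorname{Var}(\hat\tau_t\mid\mathcal G_t)$. Let $\sigma_{t,\circ}^2$ be the same conditional variance under complete randomization. The oracle weight $\bar w_t=\sigma_{t,\circ}^{-2}$ is $\mathcal G_t$-measurable. Put $s^2=\sum_t\bar w_t^2\sigma_t^2$. With limits in probability, HV's conditions are:

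- **A1.** $\max_t|w_t/\bar w_t-1|\to0$.
- **A2.** $\sum_t(w_t-\bar w_t)e_t=o_p(s)$.
- **A3.** $\max_t\bar w_t^2\sigma_t^2/s^2\to0$.
- **A4.** $s^2/\sum_t\bar w_t\to\ell$ for a constant $\ell\in(0,1]$.
- **A5.** $\sigma_t^2\le\sigma_{t,\circ}^2$ for all $t$.
- **A6.** $\sum_t\bar w_t\mathbb E_te_t=o_p(s)$.
- **A7.** $\sup_t\mathbb E_t|e_t|^{2+\delta}\le M$ for constants $\delta>0$ and $M<\infty$.

The additional conditions are:

- **(S).** $W/b\to1$ for some constants $b=b_T>0$.
- **(L).** With $\xi_t=\bar w_t(e_t-\mathbb E_te_t)/\sqrt b$, we have $\sum_t\mathbb E_t[\xi_t^2\mathbf 1\{|\xi_t|>\varepsilon\}]\to0$ for every $\varepsilon>0$.

The standardized form of A7 is:

- **A7′.** $\max_t\mathbb E_t|(e_t-\mathbb E_te_t)/\sigma_t|^{2+\delta}=O_p(1)$ for some $\delta>0$.

When the $\sigma_t$ are bounded away from zero, A7 implies A7′.

### A.3 Proof of Theorem 2

**The identity.** Let $q_t=\mathbb E_t\xi_t^2$. By A1, A4 and (S), $\sum_tq_t=s^2/b\to\ell$ in probability. By the definitions,
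$$\frac{\hat\mu_T-\tau}{\hat\sigma_T}=\sqrt{\frac bW}\left(\sum_t\xi_t+\frac{\sum_t(w_t-\bar w_t)e_t+\sum_t\bar w_t\mathbb E_te_t}{\sqrt b}\right).$$
The prefactor tends to 1 by (S), and the last fraction is $o_p(1)$ by A2 and A6. Both conclusions therefore follow once we show that $\sum_t\xi_t\xrightarrow{d}\mathcal N(0,\ell)$.

**The telescoping sum.** Multiply $\xi_t$ by the $\mathcal G_t$-measurable indicator of $\{q_1+\dots+q_t\le2\}$. This preserves $\mathbb E_t\xi_t=0$ and (L), and with probability tending to one it changes no $\xi_t$ or $q_t$. So we may assume that $\sum_tq_t\le2$ always.

Fix $u\in\mathbb R$ and $\varepsilon\in(0,1)$, and put $L_t=\mathbb E_t[\xi_t^2\mathbf 1\{|\xi_t|>\varepsilon\}]$. We use the Taylor bounds $|e^{iy}-1-iy+y^2/2|\le\min(|y|^3,y^2)$ for real $y$, and $|e^{-x}-1+x|\le x^2$ for $x\ge0$. Comparing both terms on the left below with $1-u^2q_t/2$ gives
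$$\big|\mathbb E_te^{iu\xi_t}-e^{-u^2q_t/2}\big|\le|u|^3\varepsilon q_t+u^2L_t+u^4q_t^2\le C_u(\varepsilon q_t+L_t).\tag{1}$$
The last step uses $q_t^2\le q_t(\varepsilon^2+L_t)\le\varepsilon q_t+2L_t$.

Let $H_t=\exp\sum_{k\le t}(iu\xi_k+u^2q_k/2)$, with $H_0=1$. The variable $H_{t-1}e^{u^2q_t/2}$ is $\mathcal G_t$-measurable and has modulus at most $e^{u^2}$. Summing the increments $H_t-H_{t-1}$ and applying (1),
$$|\mathbb EH_T-1|=\Big|\sum_t\mathbb E\Big[H_{t-1}e^{u^2q_t/2}\big(\mathbb E_te^{iu\xi_t}-e^{-u^2q_t/2}\big)\Big]\Big|\le C_ue^{u^2}\Big(2\varepsilon+\mathbb E\sum_tL_t\Big).$$
Since $\sum_tL_t\le2$, condition (L) gives $\mathbb E\sum_tL_t\to0$. As $\varepsilon$ is arbitrary, $\mathbb EH_T\to1$. Finally, $\sum_tq_t$ is bounded and tends to $\ell$, so $\mathbb E\exp(iu\sum_t\xi_t)\to e^{-u^2\ell/2}$. This is the required normal limit.

**The last sentence of the theorem.** Under A3 and A7′, Markov's inequality gives (L) for the original array:
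$$\sum_tL_t\le\varepsilon^{-\delta}\sum_t\mathbb E_t|\xi_t|^{2+\delta}\le O_p(1)\,(\max_tq_t)^{\delta/2}\sum_tq_t\to0.\qquad∎$$

*Remark (random limiting precision).* The theorem HV cite also allows a random limiting variance when the σ-fields are nested across trials. The proof above covers this case too. Suppose that $\mathcal G_{T,t}\subset\mathcal G_{T+1,t}$, and weaken (S) to $W/b\to\eta$ for a random $\eta\in(0,\infty)$.

For fixed $t$, the bound $q_t\le\varepsilon^2+L_t$ gives $q_t\to0$, and hence $\xi_t\to0$, in probability. Choose $k=k_T\uparrow\infty$ so slowly that $\sum_{t<k}(|\xi_t|+q_t)\to0$, and delete those terms. The σ-fields $\mathcal G_{T,k_T}$ increase and eventually contain each $\mathcal G_{T',t}$. By A1, $\eta$ is measurable with respect to their limit. Lévy's upward theorem then gives $\eta_T=-\log\mathbb E[e^{-\eta}\mid\mathcal G_{T,k}]\to\eta$. Replacing $b$ by $b\eta_T$ preserves (L) and restores $W/b\to1$. The new normalizer is $\mathcal G_t$-measurable for every remaining $t$, so the proof applies unchanged.

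### A.4 Proof of Proposition 1

**(a) The Gaussian limit.** Write $z=z_{\alpha/2}$, and let $U_1,U_2,\dots$ be independent standard normals. By the law of the iterated logarithm, we can fix $J$ such that, with probability greater than $1-\gamma$, some $j\le J$ satisfies $|U_1+\dots+U_j|>z\sqrt j$. Let $N$ be the first such $j$, with $N=J$ if there is none. Define
$$R_\rho=\frac{\sum_{j\le N}U_j+\rho\sum_{N<j\le J}U_j}{\sqrt{N+\rho^2(J-N)}}.$$
Whenever a crossing occurs, $\lim_{\rho\downarrow0}|R_\rho|>z$. So we can fix $\rho\in(0,1)$ with $P(|R_\rho|\le z)<\gamma$. The law of $R_\rho$ has no atoms, because $R_\rho$ always equals one of $J$ standard normal variables.

**The trial.** Let $X$ and $V$ be independent uniform signs, with $X$ the only covariate. Set
$$Y(0)=Y(1)=\sqrt{1-\rho^2}\,X+\rho V,$$
so that $\tau=0$. Take $\mathcal K=1$, which is complete randomization. Let $T$ be a multiple of $J$, and divide the batches into $J$ equal consecutive blocks.

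The selection rule is as follows. *Measure $X$ until a block ends with the running interval excluding zero, and never measure it afterwards.* All $T$ batches are run and pooled.

Two conventions make the analysis defined on every sample. If a covariate-by-arm cell has fewer than two units, use the unadjusted analysis. If the variance estimate is zero, replace it by 1.

Swapping the arms negates $\hat\tau_t$, so $\mathbb E_te_t=0$. Also $\sigma_t=\sigma_{t,\circ}>0$ and $|e_t|\le2\sqrt2$. Thus A4–A7 hold exactly, with $\ell=1$.

**One batch.** Let $r_t=\rho$ if $X$ is measured and $r_t=1$ otherwise. Put $\omega_t=n/(4r_t^2)$ and $g_t=\sqrt{\omega_t}\,e_t$. We claim that in either case, as $n\to\infty$,
$$g_t\xrightarrow{d}\mathcal N(0,1),\qquad \mathbb E_tg_t^2\xrightarrow{p}1,\qquad \mathbb E_tg_t^4\xrightarrow{p}3,\qquad w_t/\omega_t\xrightarrow{p}1.\tag{2}$$

If $X$ is not measured, $g_t$ is $n^{-1/2}$ times a sum of $n$ i.i.d. bounded symmetric variables of variance 1. Also $n\hat v_t/4$ is the average of the two arms' sample variances. This gives (2).

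Suppose $X$ is measured. Let $n_{xa}$, $\bar V_{xa}$ and $s_{xa}^2$ be the count, the mean of $V$, and the sample variance of $Y$ in the cell $X=x$, $Z=a$. Put $n_x=n_{x0}+n_{x1}$. The regression is saturated, so outside the degenerate cases Lin's estimator and its HC2 variance are
$$e_t=\rho\sum_x\frac{n_x}{n}(\bar V_{x1}-\bar V_{x0}),\qquad \hat v_t=\sum_{x,a}\Big(\frac{n_x}{n}\Big)^2\frac{s_{xa}^2}{n_{xa}}.$$
Each $n_{xa}$ is Binomial$(n/2,1/2)$. By Hoeffding's inequality, the event $E$ that all four counts lie within $n^{2/3}$ of $n/4$ has $P(E^c)\le8\exp(-4n^{1/3})$.

On $E$, for large $n$, we have $g_t=\sum_ia_iV_i$. The coefficients depend only on covariates and assignments, and $na_i^2\to1$ uniformly. Given covariates and assignments, $g_t$ is therefore asymptotically standard normal, with second and fourth moments tending to 1 and 3. Off $E$ we have $|g_t|=O(\sqrt n)$, so $E^c$ contributes $o(1)$ in $L^1$ to these moments. Finally, $s_{xa}^2\to\rho^2$ in probability, so $n\hat v_t\to4\rho^2$. This proves (2).

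**All batches.** Hold $T$ fixed and let $n\to\infty$. Given the past, each batch is a fresh copy of one of the two experiments just analyzed. Hence $(g_1,\dots,g_T)$ converges in law to independent standard normals, and both $w_t/\omega_t$ and $\bar w_t/\omega_t$ tend to 1. For every $m\le T$,
$$\frac{\hat\mu_m}{\hat\sigma_m}=\frac{\sum_{t\le m}g_t/r_t}{(\sum_{t\le m}r_t^{-2})^{1/2}}+o_p(1).$$
The normalized block sums of the $g_t$ converge to $(U_1,\dots,U_J)$, whose law gives no mass to the switching boundaries. Therefore $\hat\mu_T/\hat\sigma_T\xrightarrow{d}R_\rho$.

Still with $T$ fixed, $s^2=\sum_t\bar w_t$ has order $n$, while $\sum_t(w_t-\bar w_t)e_t=o_p(\sqrt n)$. Also $\max_t\omega_t/\sum_t\omega_t\le1/(\rho^2T)$. We can therefore choose an even $n=n_T\ge T^2$ so large that the coverage is within $1/T$ of $P(|R_\rho|\le z)$ and, with probability at least $1-T^{-2}$,
$$\max_t\Big|\frac{w_t}{\bar w_t}-1\Big|\le\frac1T,\qquad \frac{|\sum_t(w_t-\bar w_t)e_t|}{s}\le\frac1T,$$
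$$\max_t\frac{\bar w_t^2\sigma_t^2}{s^2}\le\frac{2}{\rho^2T},\qquad \max_t\frac{\mathbb E_te_t^4}{\sigma_t^4}\le4.$$
Along this sequence A1–A3 and A7′ hold, even almost surely by the Borel–Cantelli lemma. The coverage tends to $P(|R_\rho|\le z)<\gamma$.

**(b)** Take $n=2$, no covariates, and $Y(0)=0$. Let $Y(1)$ equal $1$ or $-1$ with probability $1/(8T)$ each, and $0$ otherwise. Use the difference in means with $\hat v_t=\sigma_t^2=\sigma_{t,\circ}^2=1/(4T)$.

The errors are i.i.d., centered and bounded by 1, and $w_t=\bar w_t=4T$. So A1–A7 and (S) hold, and $\hat\mu_T/\hat\sigma_T=2\sum_te_t$. With probability tending to $e^{-1/4}/4>0.19$, exactly one $e_t$ is nonzero. The statistic then has absolute value $2>z_{0.025}$. ∎

### A.5 Proof of Theorem 3

Let $m_{jt}$ be the posterior mean of arm $j$ before round $t$, and let $N_{jt}$ be its number of earlier pulls. Given $\mathcal H_{t-1}$, the pairs $(\theta^*,S_t^*)$ and $(\tilde\theta(t),S_t)$ have the same law, and $S_t$ is independent of $\theta^*$. The Bayes risk therefore equals
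$$\mathbb E\sum_t\sum_{j\in S_t}\big(\tilde\theta_j(t)-m_{jt}\big).\tag{3}$$

For $\theta\sim\mathrm{Beta}(a,a')$ with mean $m$, put $\phi(\lambda)=\mathbb Ee^{\lambda(\theta-m)}$. Integration by parts (Stein's identity for the Beta law) gives, for $\lambda\ge0$,
$$(a+a')\phi'(\lambda)=\lambda\,\mathbb E\big[\theta(1-\theta)e^{\lambda(\theta-m)}\big]\le\lambda\phi(\lambda)/4 .$$
Thus $\log\phi(\lambda)\le\lambda^2/(8(a+a'))$. Hoeffding's lemma also gives $\log\phi(\lambda)\le\lambda^2/8$. After $N$ pulls we have $a+a'\ge N$, so $\log\phi(\lambda)\le\lambda^2/(4(N+1))$.

It follows that $G_{jt}=\sqrt{2(N_{jt}+1)}\,(\tilde\theta_j(t)-m_{jt})$ satisfies $\mathbb Ee^{\lambda G_{jt}}\le e^{\lambda^2/2}$. Let $\Gamma=\max(0,\max_{j,t}G_{jt})$. Jensen's inequality gives $e^{\lambda\mathbb E\Gamma}\le(pT+1)e^{\lambda^2/2}$, and optimizing over $\lambda$ gives $\mathbb E\Gamma\le\sqrt{2\log(pT+1)}$.

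If arm $j$ is pulled $N_j$ times in all, the double sum in (3) is at most
$$\Gamma\sum_{j=1}^p\sum_{k=1}^{N_j}\frac1{\sqrt{2k}}\le\Gamma\sum_{j=1}^p\sqrt{2N_j}\le\Gamma\sqrt{2pQ}.$$
Taking expectations gives the bound. ∎
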